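# Optimal Action Designs for Maximum Entropy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With continuous actions, the soft Bellman operator contains an integral over the action space. Flow-based offline methods replace this integral by a weighted sum over $M$ actions shared by all states. The known error bound for that step is of order $M^{-1/2}$, with a constant exponential in the inverse temperature. We ask how many actions are really needed.

Let the rewards and transition densities be $\beta$-Hölder, and let $\alpha$ be the temperature. Up to logarithmic factors, the worst-case number of weighted actions needed to reproduce the optimal soft value $V^*$ within $\varepsilon$ is
$$N+(N/\varepsilon^2)^{\frac{k}{k+2\beta}},\qquad N=(\alpha\vee\varepsilon)^{-\frac{k}{\beta\wedge2}},$$
where $k$ is the smaller of the state dimension $d_s$ and the action dimension $d_a$. If the actions must be drawn without knowledge of the environment, the same formula is sharp with $k=d_a$.

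The action-value function $Q^*$ is easier to reproduce. At fixed temperature its optimal error is $M^{-1-\beta/k-\beta/d_s}$, which is the square of the optimal error for $V^*$ when $d_s\le d_a$. The lower bounds hold for arbitrary actions and arbitrary positive weights.

**KEY WORDS**: Maximum entropy RL, Soft Bellman operator, Action discretization, Discrepancy, Lower bounds.

## 1 Introduction

Maximum entropy reinforcement learning (RL) replaces the maximum over actions in the Bellman equation by a log-partition function. For continuous actions this function is an integral, and it is commonly approximated by importance sampling (Haarnoja et al., 2017).

Cheng et al. (2026) use this approximation inside a soft Bellman operator built from conditional flow models. They draw $M$ actions once and reuse them at every state. Their bound on the resulting mean squared error at $Q^*$ is $\exp(Q_{\max}/\alpha)/M$, where $Q_{\max}$ bounds the values. They also show that $Q^*$ inherits Hölder smoothness from the environment, but they do not use this smoothness in the action integral.

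Because the actions are shared, their operator is the exact Bellman operator of a problem with finitely many actions. This suggests a question about the environment itself. *How many weighted actions does a finite-action problem need in order to have the same optimal values as the continuous one?*

At low temperature the optimal policy concentrates on a small set that moves with the state. This set may split, jump, or lie on the boundary of the action space. One positive quadrature rule must nevertheless have small relative error at all states, and the weights cannot depend on the state.

### 1.1 Contributions

- We determine the number of actions needed for $V^*$, jointly in accuracy and temperature, up to logarithmic factors. The dependence on temperature is polynomial, and only $d_s\wedge d_a$ enters the exponents. No concavity, uniqueness of maximizers or margin condition is assumed.
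- We solve the same problem for random actions drawn without knowledge of the environment. An optimal rule of this kind can directly replace the importance sample.
- We show that well-chosen actions reproduce $Q^*$ at a strictly faster rate, and we find its exact exponent at every fixed temperature. Actions drawn without knowledge of the environment cannot attain this rate.

### 1.2 Related Work

**Action discretization in RL.** Under Lipschitz conditions, grids give errors of order $M^{-1/d_a}$ (Chow and Tsitsiklis, 1991; Saldi et al., 2018). Sun et al. (2026) bound the loss from quantizing actions through distances between transition laws. Miao (2026) obtains a bound quadratic in the mesh for scalar diffusions. Meunier et al. (2025) estimate a soft value at one point by multilevel Monte Carlo. They need no smoothness, but they draw fresh actions throughout the computation.

**Quadrature and sparse approximation.** The two ends of the temperature range have classical counterparts. At zero temperature, the exponent $k/2$ is that of polyhedral approximation of convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975); see Gaubert et al. (2011) for its use in control. At fixed temperature, the exponent $1/2+\beta/d_a$ is that of randomized quadrature (Bakhvalov, 1959; Haber, 1969). We adapt Haber's stratification and Bakhvalov's lower bound argument. Matoušek (1996) and Siegel (2023) obtain similar exponents for ridge kernels by repeatedly thinning a measure, and we borrow that iteration. What is new here is the law connecting the two ends, its lower bounds, and the faster rate for $Q^*$.

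**Softmax kernels.** For bilinear scores, Liberty et al. (2026) give attention coresets whose size is exponential in the score range. Huang and Chen (2026) give algorithms for attention at any temperature in fixed dimension. Our scores are arbitrary Hölder functions. Dependence on the smaller of two dimensions is known for statistical errors in optimal transport (Hundrieser et al., 2024; Stromme, 2023). Our proofs use Minty's (1962) change of variables in the manner of McCann et al. (2012), the sensitivities of Langberg and Schulman (2010), and local expansions as in the fast Gauss transform (Greengard and Strain, 1991).

## 2 Preliminaries

### 2.1 Entropy-Regularized Markov Decision Processes

Consider a Markov decision process (MDP) with states $\mathcal S=[0,1]^{d_s}$, actions $\mathcal A=[0,1]^{d_a}$, discount $\gamma\in(0,1)$ and temperature $\alpha\in(0,1]$. Write $w=(s,a)$. Let $r(w)$ be the mean reward and $p(x|w)$ the transition density, and put $Pg(w)=\int g(x)p(x|w)\,dx$.

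For a finite nonzero positive measure $\nu$ on $\mathcal A$, define
$$V_Q^\nu(s)=\alpha\log\int e^{Q(s,a)/\alpha}\,\nu(da),\qquad \mathcal T^\nu Q=r+\gamma PV_Q^\nu .$$
The operator $\mathcal T^\nu$ is a $\gamma$-contraction in the supremum norm. Let $Q^\nu$ be its fixed point, and let $V^\nu=V^\nu_{Q^\nu}$. For Lebesgue measure we write $V_Q$, $Q^*$ and $V^*$. The optimal policy has density $\pi^*(a|s)=e^{(Q^*(s,a)-V^*(s))/\alpha}$.

### 2.2 Action Designs

**Definition 2.1.** A *design* of size $M$ is a measure $\nu=\sum_{j=1}^M\omega_j\delta_{a_j}$ with $a_j\in\mathcal A$ and $\omega_j>0$. Its total mass $|\nu|$ is unrestricted.

Importance sampling from a density $f$ gives the design with $\omega_j=1/(Mf(a_j))$. In general, $V^\nu$ is the optimal soft value of the MDP that allows only $a_1,\dots,a_M$ and adds $\alpha\log\omega_j$ to the reward of $a_j$.

### 2.3 Notations

Write $\beta=\beta_0+\beta_1$ with $\beta_0\in\mathbb N_0$ and $\beta_1\in(0,1]$. The norm $\|g\|_\beta$ bounds the derivatives of $g$ up to order $\beta_0$ and the $\beta_1$-Hölder constants of those of order $\beta_0$. Throughout, $\varepsilon\in(0,1/2]$ and
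$$k=d_s\wedge d_a,\qquad b=\beta\wedge2,\qquad \ell=\alpha^{1/b},\qquad \bar\alpha=\alpha\vee\varepsilon,\qquad \Lambda=\log(e/\varepsilon).$$
The constants $c,C$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\beta,d_s,d_a,\gamma$ and the radius $\Sigma$ in Assumption 4.1. They never depend on $\alpha$ or $\varepsilon$. The symbols $\lessapprox$ and $\approx$ also hide powers of $\Lambda$. Finally, $\mathbb T=\mathbb R/\mathbb Z$.

## 3 Construction of Action Designs

We call the problem *cold* if $\alpha\le\varepsilon/\Lambda$, and *warm* otherwise. In the cold case we give equal weights to a set that contains a nearly maximizing action for every state. In the warm case we use one of two constructions.

**Stratified Designs.** Substitute $a_i(\theta)=\sin^2(\pi\theta_i/2)$. Lebesgue measure on $\mathcal A$ is the image of
$$\mu(d\theta)=\prod_i\tfrac\pi2\sin(\pi\theta_i)\,d\theta,\qquad\theta\in[0,1]^{d_a}.$$
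This substitution turns boundary maxima into critical points. Divide $[0,1]^{d_a}$ into cubes $B$ of side $h$, and fix an integer $L$. Independently on each cube, draw a positive measure $\nu_B$ with $O(L^{d_a})$ atoms that has mean $\mu|_B$ and integrates polynomials of degree at most $\beta L$ exactly (Lemma E.3). The design is the image of $\sum_B\nu_B$. It does not depend on the MDP.

**Thinned Designs.** If the optimal policy of a model is available, a fine design can be compressed by Algorithm 1.

> **Algorithm 1: Thinning**
>
> **Require:** $\pi^*$ and a target size $M$.
>
> 1. Let $\nu$ be a sufficiently fine Riemann sum for Lebesgue measure.
> 2. While $\nu$ has $n>M$ atoms:
>    - Let $J$ index the $\lceil n/2\rceil$ atoms with the smallest values of $\omega_j\max_s\pi^*(a_j|s)$.
>    - Find $y\in[-1,1]^J$ that satisfies the linear constraints of Appendix C.2 and has at least a quarter of its entries equal to $-1$.
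>    - Replace $\omega_j$ by $(1+y_j)\omega_j$ for $j\in J$, and delete atoms of weight zero.
> 3. Return $\nu$.

## 4 Theoretical Analysis

**Assumption 4.1.** We have $\|r\|_\beta\le\Sigma$ and $\|p\|_\beta\le\Sigma$, where $p$ is regarded as a function of $(x,s,a)$.

Let $\mathfrak M$ be the class of these MDPs. For the lower bounds, $\Sigma$ is assumed to exceed a constant depending only on $\beta,d_s,d_a$.

**Remark 4.1.** This is the smoothness assumption of Cheng et al. (2026), except that we constrain only the mean of the reward.

Let $M_V(\varepsilon,\alpha)$ be the least $M$ such that every MDP in $\mathfrak M$ has a design of size at most $M$ with $\|V^\nu-V^*\|_\infty\le\varepsilon$. Let $M_V^{\rm obl}(\varepsilon,\alpha)$ be the least $M$ such that a single random design of size at most $M$ satisfies $\mathbb E\|V^\nu-V^*\|_\infty\le\varepsilon$ for every MDP in $\mathfrak M$. We call such a design *oblivious*. Define $M_Q$ and $M_Q^{\rm obl}$ in the same way using $\|Q^\nu-Q^*\|_\infty$. For $j\ge1$, set
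$$N_j=\bar\alpha^{-j/b},\qquad \Phi_j=N_j+\big(N_j/\varepsilon^2\big)^{\frac j{j+2\beta}}.$$

**Theorem 4.1.** For all $\alpha\in(0,1]$ and $\varepsilon\in(0,1/2]$,
$$M_V^{\rm obl}\approx M_Q^{\rm obl}\approx\Phi_{d_a}.$$

Adapting the design to the MDP replaces the action dimension by the smaller dimension.

**Theorem 4.2.** For all $\alpha\in(0,1]$ and $\varepsilon\in(0,1/2]$,
$$M_V\approx\Phi_{d_s\wedge d_a}.$$

Adaptation also separates $Q^*$ from $V^*$.

**Theorem 4.3.** Let $\kappa=1+\beta/k+\beta/d_s$, $N=N_k$ and $N'=N\wedge\varepsilon^{-k/(\kappa d_s)}$. For all $\alpha\in(0,1]$ and $\varepsilon\in(0,1/2]$,
$$N+\Big(\frac N{\bar\alpha\varepsilon}\Big)^{\frac k{k+2\beta}}+\Big(\frac{\sqrt{N'}}\varepsilon\Big)^{\frac1\kappa}\ \lessapprox\ M_Q\ \lessapprox\ N+\Big(\frac N{\bar\alpha\varepsilon}\Big)^{\frac k{k+2\beta}}+\Big(\frac{\sqrt N}\varepsilon\Big)^{\frac1\kappa}.$$
The two sides have the same order if $d_s\le d_a$, if $\varepsilon\ge\alpha$, or if $\varepsilon\le\alpha^{\kappa d_s/b}$.

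**Remark 4.2.** At any fixed temperature, the optimal worst-case errors with $M$ actions are therefore as follows, up to logarithms.

| Design | Error in $V^*$ | Error in $Q^*$ |
|---|---|---|
| Oblivious | $M^{-1/2-\beta/d_a}$ | $M^{-1/2-\beta/d_a}$ |
| Adapted | $M^{-1/2-\beta/k}$ | $M^{-1-\beta/k-\beta/d_s}$ |

For example, with one state variable and $\beta=2$, the error in $Q^*$ is of order $M^{-5}$ in every action dimension.

**Remark 4.3.** For $\beta>2$, Theorem 4.2 has three regimes:
$$M_V\approx\begin{cases}\varepsilon^{-k/2},&\varepsilon\ge\alpha,\\ \alpha^{-k/2},&\alpha^{\beta/2}\le\varepsilon\le\alpha,\\ (\varepsilon^2\alpha^{k/2})^{-k/(k+2\beta)},&\varepsilon\le\alpha^{\beta/2}.\end{cases}$$
Smoothness beyond two derivatives does not help until $M$ reaches about $\alpha^{-k/2}$. At that point, a polylogarithmic factor more actions lowers the error from $\alpha$ to $\alpha^{\beta/2}$.

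**Remark 4.4.** The stratified design can be combined with any bounded learned reward $\widehat r$ and any learned kernel $\widehat P$, such as the empirical law of flow samples. By contraction, the fixed point $\widehat Q$ of $Q\mapsto\widehat r+\gamma\widehat PV_Q^\nu$ satisfies
$$(1-\gamma)\|\widehat Q-Q^*\|_\infty\le\|\widehat r-r+\gamma(\widehat P-P)V^*\|_\infty+\gamma\|V^\nu_{Q^*}-V^*\|_\infty .$$
Fix the temperature and let $d=d_s+d_a$. With $n$ observations, the last term reaches the statistical scale $n^{-\beta/(d+2\beta)}$ with about $n^{2\beta d_a/((d+2\beta)(d_a+2\beta))}$ actions. This exponent is always below $1/4$. The statement concerns the fixed point. Cheng et al. (2026) take $M=\Omega(n)$ for a bound that is uniform over a network class.

## 5 Conclusion

A smooth maximum entropy MDP can be replaced by a finite-action MDP whose size is polynomial in the inverse temperature. We found the optimal size for $V^*$, and for oblivious designs, in all regimes. For $Q^*$ we found a faster rate and proved it optimal at every fixed temperature.

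Three points remain open. We have not determined the logarithmic factors. When $d_a<d_s$ and $\alpha^{\kappa d_s/b}<\varepsilon<\alpha$, the last terms in Theorem 4.3 can differ by a power of $\alpha$. Finally, Algorithm 1 compresses a solved model, and we do not know the cost of finding an adapted design without first solving the model.

# Appendix

Appendix A reduces the theorems to two lemmas. Appendix B treats oblivious designs. Appendices C and D prove the upper and lower bounds for adapted designs. Appendix E states the auxiliary results.

## A Proof Outline

For a design $\nu$, define
$$Z_\nu(s)=\int\pi^*(a|s)\,\nu(da),\qquad e_\nu=V_{Q^*}^\nu-V^*=\alpha\log Z_\nu .$$

**Lemma A.1.** We have $\|V^\nu-V^*\|_\infty\asymp\|e_\nu\|_\infty$ and $\|Q^\nu-Q^*\|_\infty\asymp\|Pe_\nu\|_\infty$. Moreover, $\|Q^\nu-Q^*\|_\infty\le\|V^\nu-V^*\|_\infty$.

*Proof.* A $\gamma$-contraction $T$ with fixed point $x_0$ satisfies
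$$(1-\gamma)\|x-x_0\|\le\|Tx-x\|\le(1+\gamma)\|x-x_0\|.$$
Apply this to $V\mapsto V^\nu_{r+\gamma PV}$ at $V^*$, and to $\mathcal T^\nu$ at $Q^*$. The last claim follows from $Q^\nu-Q^*=\gamma P(V^\nu-V^*)$. ∎

We have $\|V^*\|_\infty\le\Sigma/(1-\gamma)$. As in Cheng et al. (2026), differentiating $Q^*=r+\gamma PV^*$ under the integral gives $\|Q^*\|_\beta\lesssim1$. In particular, $Q^*(s,\cdot)$ is within $C\alpha$ of its maximum on a set of volume at least $c\alpha^C$. Hence
$$0\le\max_aQ^*(s,a)-V^*(s)\lesssim\alpha\log(e/\alpha).\tag{A.1}$$

### A.1 Upper Bounds

It suffices to reach error $O(\varepsilon)$, because rescaling $\varepsilon$ by a constant changes the stated bounds by a constant factor.

In the cold case, suppose that $M\lesssim\varepsilon^{-C}$ actions include an $O(\varepsilon)$-maximizer of $Q^*(s,\cdot)$ for every $s$. With weights $1/M$, (A.1) gives
$$\|e_\nu\|_\infty\lesssim\varepsilon+\alpha\log M+\alpha\log(e/\alpha)\lesssim\varepsilon.\tag{A.2}$$

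In the warm case, $\alpha\approx\bar\alpha$ and $\ell^{-j}\approx N_j$. The main estimate for adapted designs is the following.

**Lemma A.2 (Thinning).** Let $E(M)=\ell^{-k/2}M^{-1/2-\beta/k}\log^{2\beta+1}(eM)$. If $M\ell^k\ge C\log^C(eM)$, there is a design of size at most $M$ with $1/2\le Z_\nu\le2$ and
$$\alpha\|Z_\nu-1\|_\infty\lesssim E(M),\qquad\alpha\|P(Z_\nu-1)\|_\infty\lesssim E(M)M^{-1/2-\beta/d_s}.$$

### A.2 Lower Bounds

Given $Q$ and $p$, the reward $r=Q-\gamma PV_Q$ makes $Q$ the optimal action-value function. If $\|Q\|_\beta$ and $\|p\|_\beta$ are bounded in terms of $\beta,d_s,d_a$, then so is $\|r\|_\beta$. We therefore specify hard instances through $Q$ and $p$.

On $\mathbb T^j$, for $\ell\le\rho\le1$, put
$$\phi(z)=\sum_{i=1}^j|\sin\pi z_i|^b,\qquad G_\rho=I_\rho^{-1}e^{-\phi/\rho^b},\qquad I_\rho=\int e^{-\phi/\rho^b}\asymp\rho^j.$$
Then $\|\phi\|_\beta\lesssim1$ and $\phi(z)\asymp|z|^b$, where $|z|$ is the distance to zero. If $\nu$ has atoms $a_1,\dots,a_M$, then
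$$\alpha\log(G_\ell*\nu)(t)\le\alpha\log|\nu|-\alpha\log I_\ell-\min_i\phi(a_i-t).$$
At least half of the torus lies at distance $\ge cM^{-1/j}$ from all atoms. Integrating over $t$ gives
$$cM^{-b/j}\le\alpha\log|\nu|-\alpha\int\log(G_\ell*\nu)\,dt+C\bar\alpha\Lambda.\tag{A.3}$$
Thus $M\gtrapprox N_j$ whenever the first two terms on the right are $O(\varepsilon)$.

If $\varepsilon\ge c_0\alpha$ for a constant $c_0$, then $1/\varepsilon\lesssim N_j^{\beta/j}$, and every term in the theorems is $O(N_j)$ for the relevant $j$. So the other terms need to be considered only when $\varepsilon<c_0\alpha$.

**Lemma A.3 (Hard instance).** There is a constant $c_0\in(0,1)$ with the following property. Let $d'\in\{k,d_s\}$, and let $n\ge\ell^{-k}$ be a power of $2^{kd'}$. Suppose that $M\log(en)\le c_0n$ and $\varepsilon\le c_0\alpha$. Put
$$E=\big(\ell^{-k}\wedge n^{k/d'}\big)^{1/2}\,n^{-1/2-\beta/k}.$$
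Then there is an MDP in $\mathfrak M$ for which any design of size at most $M$ with $\|Q^\nu-Q^*\|_\infty\le\varepsilon$ forces
$$\text{(i) }\ \|V^\nu-V^*\|_\infty\gtrsim E,\qquad\text{(ii) }\ \varepsilon\gtrsim E^2/\alpha,\qquad\text{(iii) }\ \varepsilon\gtrsim E\,n^{-1/2-\beta/d'}.$$

Below, a *bump* on a cube is a rescaled copy of a fixed smooth function $\varphi$. This function is compactly supported in the open unit cube and satisfies $\int\varphi=0$ and $\max\varphi=\|\varphi\|_\infty=1$.

## B Proof of Theorem 4.1

By Lemma A.1, it suffices to bound $M_V^{\rm obl}$ from above and $M_Q^{\rm obl}$ from below.

### B.1 Upper Bound

Fix $s$ and let $q(\theta)=Q^*(s,a(\theta))$ on all of $\mathbb R^{d_a}$. Then $\|q\|_\beta\lesssim1$. If $q(\theta_0)\ge\max q-\delta$, then
$$|q(\theta_0+u)-q(\theta_0)|\lesssim|u|^b+\mathbf 1_{\{b>1\}}\delta^{1-1/b}|u|.\tag{B.1}$$
For $b\le1$ this is Hölder continuity. For $b>1$, a step of length $\delta^{1/b}$ along the gradient raises $q$ by at most $\delta$. Taylor's formula then gives $|\nabla q(\theta_0)|\lesssim\delta^{1-1/b}$, and (B.1) follows.

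In the cold case, take a grid of mesh $\varepsilon^{1/b}$ in $\theta$. It has $O(N_{d_a})$ points, and (B.1) at a maximizer shows that (A.2) applies.

In the warm case, use the stratified design with $L=\lceil C_0\Lambda\rceil$ for a large constant $C_0$. Let $h$ be the largest reciprocal of an integer such that
$$h\le\ell/L,\qquad h^\beta(hL/\ell)^{d_a/2}\le\varepsilon/L^2.$$
The design is a probability measure of size $O(L^{d_a}h^{-d_a})\lessapprox\Phi_{d_a}$.

Let $g(\theta)=\pi^*(a(\theta)|s)$ and $\pi_B=\int_Bg\,d\mu$. Call $B$ *active* if it contains a point $\theta_0$ with $q(\theta_0)\ge\max q-L\alpha$. On inactive cubes, (A.1) gives $g\le e^{-L}(e/\alpha)^C\le\varepsilon/L$. Together these cubes contribute at most $\varepsilon/L$ to $|Z_\nu(s)-1|$.

Let $B$ be active, and choose a cube $B'$ of side $\ell/L$ with $B\subset B'\subset[0,1]^{d_a}$. By (B.1), $q$ varies by $O(\alpha)$ on $B'$, so $g\asymp g(\theta_0)$ there. By concavity, the maximum of $\sin\pi\theta$ on a subinterval of $[0,1]$ is at most twice its average. Therefore
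$$\pi_B\lesssim\mu(B)/\mu(B')\lesssim(hL/\ell)^{d_a}.$$

On $B$, the function $(q-q(\theta_0))/\alpha$ is a bounded polynomial of degree less than $\beta$, up to an error $O(h^\beta/\alpha)$. Truncate the exponential series at order $L$. This approximates $g$ by a polynomial of degree at most $\beta L$, with relative error $O(h^\beta/\alpha+e^{-L})$. Exactness of $\nu_B$ yields
$$\Big|\int g\,d\nu_B-\pi_B\Big|\lesssim(h^\beta/\alpha+e^{-L})\,\pi_B.$$
These errors are independent and centered. Since $\sum_B\pi_B=1$, the squares of their bounds sum to $O(\varepsilon^2/(\alpha^2L^4))$. By Hoeffding's inequality,
$$|Z_\nu(s)-1|\le2\varepsilon/(\alpha L)\le1/2$$
except with probability $2e^{-cL^2}$. On this event $|e_\nu(s)|\lesssim\varepsilon$.

The function $e_\nu$ is always bounded by $2\|Q^*\|_\infty$, and its modulus of continuity is at most twice that of $Q^*$. A union bound over a net of $O(\varepsilon^{-C})$ states gives $\mathbb E\|e_\nu\|_\infty\lesssim\varepsilon$.

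### B.2 Lower Bound

Let $\nu$ be an oblivious design of size at most $M$ with accuracy $\varepsilon$ for $Q^*$. Use $p\equiv1$ and functions $Q$ that do not depend on $s$. Then $e_\nu$ is constant, so $\mathbb E|e_\nu|\lesssim\varepsilon$.

For $Q=0$ we have $e_\nu=\alpha\log|\nu|$. For $Q(a)=\alpha\log G_\ell(a-t)$ we have $e_\nu=\alpha\log(G_\ell*\nu)(t)$. Taking expectations in (A.3) gives $M\gtrapprox N_{d_a}$.

Now let $\varepsilon<\alpha$. Let $h\le\ell$ be the largest power of two with $n=h^{-d_a}\ge4M$. Then $n\lesssim M+N_{d_a}\lessapprox M$. Divide $\mathcal A$ into $n$ cubes of side $h$, carrying bumps $\varphi_i$. Group the cubes into blocks of dyadic side $\rho\in[\ell,2\ell)$, each containing $m=(\rho/h)^{d_a}$ cubes.

Let $t$ be the center of a uniformly random block, and let $\sigma_i$ be independent uniform signs. Take
$$Q(a)=-\phi(a-t)+h^\beta\sum_i\sigma_i\varphi_i(a)^2.$$
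By Markov's inequality, with probability at least $1/2$, at least $m/2$ cubes of the chosen block have no atom in their interior. Condition on $\nu$, on such a block, and on all signs other than those of its empty cubes. Then $V_Q^\nu$ is fixed.

The integral $\int e^{Q/\alpha}da\asymp\ell^{d_a}$ is affine in the remaining signs, with coefficients
$$\int e^{-\phi(a-t)/\alpha}\sinh\big(h^\beta\varphi_i^2/\alpha\big)\,da\gtrsim h^{\beta+d_a}/\alpha.$$
By Lemma E.2, $|Z_\nu-1|\gtrsim h^\beta/(\alpha\sqrt m)$ with probability at least $3/32$. Since $h^\beta\le\alpha$, this gives
$$\varepsilon\gtrsim h^\beta/\sqrt m\asymp N_{d_a}^{1/2}\,n^{-1/2-\beta/d_a}.$$
Solving for $n$ yields the second term of $\Phi_{d_a}$. ∎

## C Proof of the Upper Bounds in Theorems 4.2 and 4.3

### C.1 The Geometry of Nearly Optimal Pairs

**Lemma C.1.** Let $\|Q\|_\beta\lesssim1$. Let $U$ and $V$ be functions such that $F(s,a)=V(s)+U(a)-Q(s,a)\ge0$.

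(a) For $\rho\in(0,1]$, the zero set of $F$ splits into $O(\rho^{-k})$ classes such that $F(s,a')\lesssim\rho^b$ whenever $(s,a)$ and $(s',a')$ lie in the same class.

(b) For $h\le\ell$ and $L\ge1$, there is a sum $\widetilde K$ of $O(L^{2k}h^{-k})$ products $f(s)g(a)$ such that
$$|e^{-F/\alpha}-\widetilde K|\le C(h^\beta/\alpha)\,e^{-F/\alpha}+e^{-L}.$$

*Proof.* Both claims are symmetric in the two variables, so assume $k=d_s$. Put $\xi=\nabla_sQ$ if $\beta>1$, and $\xi=0$ otherwise. For two pairs $(s,a)$ and $(s',a')$, write $\xi,\xi'$ for the values of $\xi$ at these pairs, and put $u=s-s'$. The functions $U$ and $V$ cancel in the following expression, and Taylor's formula gives
$$F(s,a')+F(s',a)-F(s,a)-F(s',a')=\langle\xi-\xi',u\rangle+O(|u|^b).\tag{C.1}$$

*A covering of $\Gamma=\{F\le L\rho^b\}$.* For pairs in $\Gamma$, the left side of (C.1) is at least $-2L\rho^b$. Since $|u|^b\le\rho^b+\rho^{b-2}|u|^2$, there is a constant $C_1\ge1$ such that
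$$\rho^{2-b}\langle\xi-\xi',u\rangle\ge-C_1(L\rho^2+|u|^2).$$
The bounded map $Y=\rho^{2-b}\xi+2C_1s\in\mathbb R^k$ therefore satisfies
$$\langle Y-Y',u\rangle\ge C_1|u|^2-C_1L\rho^2.$$
Partition the range of $Y$ into $O(\rho^{-k})$ sets of diameter at most $\rho$. Within each resulting class of $\Gamma$, the last inequality and the definition of $Y$ give
$$|s-s'|\lesssim\sqrt L\,\rho,\qquad|\xi-\xi'|\lesssim\sqrt L\,\rho^{b-1}.\tag{C.2}$$

*Part (a).* Take $L=1$ and insert (C.2) into (C.1).

*Part (b).* Take $\rho=\ell$. Divide $\mathcal S$ into equal cubes $B$ of side between $h/2$ and $h$, with centers $s_B$. For each $B$, partition $\mathcal A$ according to the cell containing $\xi(s_B,a)$ in a grid of mesh $\alpha/h$. This partitions $\mathcal S\times\mathcal A$ into product sets. On those that miss $\Gamma$, put $\widetilde K=0$. The error there is at most $e^{-L}$.

We count the remaining product sets. By (C.2), each class of $\Gamma$ meets $O((\sqrt L\,\ell/h)^k)$ state cubes. On such a cube, $|\xi(s,a)-\xi(s_B,a)|\lesssim\ell^{b-1}$, while $\alpha/h\ge\ell^{b-1}$. So the class meets $O(L^{k/2})$ product sets over that cube. Summing over the $O(\ell^{-k})$ classes, $O(L^kh^{-k})$ product sets meet $\Gamma$.

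On one of these, let $\xi_0$ be a value taken by $\xi(s_B,a)$. Taylor's formula gives
$$Q(s,a)=Q(s_B,a)+\langle\xi_0,s-s_B\rangle+\alpha T_a(s)+O(h^\beta),$$
where $T_a$ is a polynomial of degree less than $\beta$. Its linear part is $O(1)$ on $B$ by the choice of mesh. Higher terms occur only if $\beta>2$, and they are $O(h^2/\alpha)=O(1)$. Also $h^\beta\le\alpha$. Hence
$$e^{-F/\alpha}=f(s)\,g(a)\,e^{T_a(s)}\big(1+O(h^\beta/\alpha)\big).$$
Truncating the series of $e^{T_a}$ at order $CL$ adds a relative error of at most $ce^{-L}$. The truncation is a combination of $O(L^k)$ monomials in $s$, with coefficients depending on $a$. Since $e^{-F/\alpha}\le1$, the claim follows. ∎

### C.2 Proof of Lemma A.2

Apply Lemma C.1 with $Q=Q^*$, $V=V^*$ and $U(a)=\max_s[Q^*(s,a)-V^*(s)]$. Put $u(a)=e^{U(a)/\alpha}=\max_s\pi^*(a|s)$, so that $\pi^*=u\,e^{-F/\alpha}$.

Every action belongs to some pair in the zero set of $F$. Choose one pair from each class in part (a), with $\rho=\ell$. This gives $O(\ell^{-k})$ states $s_i$ such that
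$$u(a)\lesssim\sum_i\pi^*(a|s_i)\quad\text{for all }a.\tag{C.3}$$

Consider one step of Algorithm 1, starting from a design with $n>M$ atoms and $Z_\nu\le2$.

**Light atoms.** Integrating (C.3) gives $\sum_j\omega_ju(a_j)\lesssim\ell^{-k}$. Thus every $j\in J$ satisfies
$$\omega_ju(a_j)\le\lambda:=C\ell^{-k}/n\lesssim1.$$
The vectors $v(s)=(\omega_j\pi^*(a_j|s))_{j\in J}$ then satisfy $\|v(s)\|_2^2\le\lambda Z_\nu(s)\le2\lambda$. The step changes $Z_\nu$ by $\Delta(s)=\langle v(s),y\rangle$.

**Three subspaces.** We define subspaces $W_1,W_2,W_3$ of $\mathbb R^J$, each of dimension at most $n/200$.

First, use Lemma C.1(b) with $L=(1+\beta/k)\log n$ and $h=CL^2n^{-1/k}$, where $C$ is so large that there are at most $n/200$ products. The hypothesis on $M$ ensures $h\le\ell$. The vectors $(\omega_ju(a_j)\widetilde K(s,a_j))_{j\in J}$ span a subspace $W_1$. The projection $R(s)$ of $v(s)$ onto $W_1^\perp$ satisfies
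$$\|R(s)\|_2\lesssim(h^\beta/\alpha)\sqrt\lambda+e^{-L}\lambda\sqrt n\lesssim\sigma:=(h^\beta/\alpha)\sqrt\lambda.$$

Second, define $\mathsf R:\mathbb R^J\to L^2(\mathcal S)$ by $\mathsf Ry=\langle R(\cdot),y\rangle$. Its Hilbert–Schmidt norm is $O(\sigma)$. Let $W_2$ be spanned by its leading $\lfloor n/200\rfloor$ right singular vectors, and let $\Pi$ be the projection onto $W_2^\perp$. Then $\mathsf R\Pi$ has operator norm $O(\sigma/\sqrt n)$.

Third, take a space $\mathcal F$ of piecewise polynomials on $\mathcal S$, of dimension at most $n/200$, such that
$$p(\cdot|w)=f_w+g_w,\qquad f_w\in\mathcal F,\qquad\|g_w\|_\infty\lesssim n^{-\beta/d_s}$$
for every $w$. Local Taylor polynomials provide such a space. Put $W_3=\mathsf R^*\mathcal F$.

For $y$ orthogonal to all three subspaces,
$$\Delta(s)=\langle R(s),y\rangle,\qquad P\Delta(w)=\langle\Pi\mathsf R^*g_w,y\rangle,\qquad\|\Pi\mathsf R^*g_w\|_2\lesssim\sigma n^{-1/2-\beta/d_s}.$$

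**Choice of $y$.** Apply Lemma E.1. Give threshold zero to a basis of $W_1+W_2+W_3$. Give threshold $C'\sqrt{\log n}$ to the vectors $R(s)$ and $\Pi\mathsf R^*g_w$, with $s$ and $w$ in grids of mesh $n^{-C}$. For large $C'$, the sum in Lemma E.1 is at most $3n/200+1\le|J|/16$.

Changing the sign of $y$ if necessary, at least $|J|/4\ge n/8$ entries equal $-1$. The new design therefore has at most $7n/8$ atoms.

We have $|\Delta|\le Z_\nu\le2$, and $\log\pi^*(a|\cdot)$ is $(\beta\wedge1)$-Hölder with constant $C/\alpha\lesssim n^2$. So $\Delta$ and $P\Delta$ are Hölder with constants polynomial in $n$. For fine enough grids the bounds extend to all points:
$$\alpha\|\Delta\|_\infty\lesssim\alpha\sigma\sqrt{\log n}\lesssim E(n),\qquad\alpha\|P\Delta\|_\infty\lesssim E(n)\,n^{-1/2-\beta/d_s}.$$

**Iteration.** Since $\pi^*$ is continuous on a compact set, the initial Riemann sum can have arbitrarily small $\|Z_\nu-1\|_\infty$. The sizes at which steps are taken exceed $M$ and decrease geometrically. The changes therefore sum to $O(E(M))$ and $O(E(M)M^{-1/2-\beta/d_s})$, respectively.

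Finally, $M^{-\beta/k}\le\ell^\beta\le\alpha$, so
$$E(M)/\alpha\le(M\ell^k)^{-1/2}\log^{2\beta+1}(eM).$$
The hypothesis on $M$ makes this smaller than any required constant. By induction, $1/2\le Z_\nu\le2$ at every step. ∎

### C.3 Completion of the Upper Bounds

In the cold case, apply Lemma C.1(a) with $V=\max_aQ^*$, $U=0$ and $\rho=\varepsilon^{1/b}$. One action from each class gives $O(N_k)$ actions to which (A.2) applies.

In the warm case, use Lemma A.2 and the bound $|\log z-(z-1)|\lesssim(z-1)^2$ on $[1/2,2]$. With Lemma A.1, this gives
$$\|V^\nu-V^*\|_\infty\lesssim E(M),\qquad\|Q^\nu-Q^*\|_\infty\lesssim\frac{E(M)^2}\alpha+E(M)M^{-1/2-\beta/d_s}.$$
Each requirement holds once $M$ exceeds a quantity of the following order, up to powers of $\Lambda$:

| Requirement | Size |
|---|---|
| Hypothesis of Lemma A.2 | $N$ |
| $E(M)\le\varepsilon$ | $(N/\varepsilon^2)^{k/(k+2\beta)}$ |
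| $E(M)^2\le\alpha\varepsilon$ | $(N/(\bar\alpha\varepsilon))^{k/(k+2\beta)}$ |
| $E(M)M^{-1/2-\beta/d_s}\le\varepsilon$ | $(\sqrt N/\varepsilon)^{1/\kappa}$ |

This proves both upper bounds. ∎

## D Proof of the Lower Bounds in Theorems 4.2 and 4.3

### D.1 Embedding a Policy in an MDP

A design could try to cancel its average error by rescaling all its weights. The next construction prevents this by including states at which all actions are equally good.

**Lemma D.1.** Let $\varpi(a|t)>0$, for $t\in\mathbb T^{d_s}$, satisfy $\int\varpi\,da=\int\varpi\,dt=1$. Let $\chi$ be a function on $\mathbb T^{d_s}\times\mathcal S$ with $|\chi|\le1$ and $\int\chi(t,z)\,dt=0$. Suppose that $\|\alpha\log\varpi\|_\beta$ and $\|\chi\|_\beta$ are bounded in terms of $\beta,d_s,d_a$.

Then there is an MDP in $\mathfrak M$ such that every design, with $Z(t)=\int\varpi(a|t)\,\nu(da)$, satisfies $\|V^\nu-V^*\|_\infty\gtrsim\alpha\|\log Z\|_\infty$ and
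$$\|Q^\nu-Q^*\|_\infty\gtrsim\alpha\Big(\big|\log|\nu|\big|+\Big|\int\log Z\,dt\Big|+\sup_z\Big|\int\chi(t,z)\log Z(t)\,dt\Big|\Big).$$

*Proof.* Put $t(s)=(8s_1,s_2,\dots,s_{d_s})$ modulo one. Let $\vartheta$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,1]$. Let $\lambda_0$ be a smooth density supported in $(0,1/4)$. Let $\lambda_1$ be the uniform density on $[5/8,3/4]$ convolved with a smooth density supported in $[-1/16,1/16]$. Under $\lambda_1(x_1)\,dx$, the point $t(x)$ is uniform. Define
$$Q(s,a)=\vartheta(s_1)\,\alpha\log\varpi(a|t(s)),$$
$$p(x|s,a)=(1-a_1)\lambda_0(x_1)+a_1\lambda_1(x_1)\big[1+(1-a_1)\chi(t(x),s)\big],$$
where $a_1$ here denotes the first coordinate of $a$. Then $p$ is a transition density, and both functions have bounded Hölder norm.

We have $e_\nu(s)=\alpha\log|\nu|$ for $s_1\le1/4$, and $e_\nu(s)=\alpha\log Z(t(s))$ for $s_1\ge1/2$. Evaluate $Pe_\nu$ at $a_1=0$, $1$ and $1/2$, and use Lemma A.1. ∎

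Write $\bar a$ and $\bar t$ for the first $k$ coordinates. Take $\varpi=G_\ell(\bar a-\bar t)$ and $\chi=0$. Lemma D.1 and (A.3) give
$$M_V\ge M_Q\gtrapprox N_k.\tag{D.1}$$

### D.2 Proof of Lemma A.3

Put $h=n^{-1/k}$ and $H=n^{-1/d'}$, so that $h\le H$ and $h\le\ell$. Let $\rho$ be the least power of two with $\rho\ge\ell\vee H$.

**The policy.** Divide $\mathbb T^k$ into $n$ *cells* of side $h$. Group them into *blocks* of side $\rho$, each containing $m=(\rho/h)^k$ cells. Let $\psi_j\ge0$ be a smooth partition of unity consisting of translates of one function at scale $h$, centered at the cells, with at most $2^k$ of them nonzero at any point. For a cell $j$ in a block $B$, put
$$\widetilde\psi_j=\psi_j-\frac1m\sum_{j'\in B}\psi_{j'},\qquad\text{so that }\int\widetilde\psi_j=0.$$

Divide the first $d'$ coordinates of $t$ into $n$ *cubes* of side $H$, carrying bumps $\varphi_i$. Cube $i$ projects into one block $B(i)$, and all blocks receive equally many cubes. For signs $\sigma_{ij}$, define
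$$\varpi(a|t)=G_\rho(\bar a-\bar t)+\eta\rho^{-k}\,\Xi(t,a),\qquad\Xi=\sum_i\varphi_i(t)\sum_{j\in B(i)}\sigma_{ij}\widetilde\psi_j(\bar a).$$
Here $\eta=ch^\beta/\alpha\le c$ for a small constant $c$. Both marginal integrals of $\varpi$ equal one.

The function $\Xi$ is supported where $|\bar a-\bar t|\lesssim\rho$. It has bounded Hölder norm when lengths are measured in units of $h$. The map $z\mapsto\phi(\rho z)/\rho^b$ has bounded Hölder norm on bounded sets, and $h\le\rho$. Hence $\varpi=G_\rho\cdot(1+\eta g)$, where $g$ has bounded Hölder norm in units of $h$. For small $c$, it follows that $\varpi\ge G_\rho/2$ and
$$\|\alpha\log\varpi\|_\beta\lesssim\alpha/\rho^b+\alpha|\log I_\rho|+\alpha\eta h^{-\beta}\lesssim1.$$

Let $\mathsf H$ be an $n\times n$ Hadamard matrix, which exists because $n$ is a power of two. Put
$$\chi(t,z)=H^\beta\sum_{i,i'}\mathsf H_{i'i}\,\varphi_i(t)\,\varphi_{i'}(z).$$
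Lemma D.1 applies to $(\varpi,\chi)$ for every choice of signs. Set $\tau=\eta/\sqrt m\le1$, and note that $\alpha\tau\asymp E$.

**Accurate designs are spread out.** Let $\Psi(z)=z-1-\log z\ge0$. Suppose that $\|Q^\nu-Q^*\|_\infty\le\varepsilon\le c_0\alpha$. Since $\int Z\,dt=|\nu|$, Lemma D.1 gives $1/2\le|\nu|\le2$ and
$$\int\Psi(Z)\,dt=|\nu|-1-\int\log Z\,dt\lesssim\varepsilon/\alpha.\tag{D.2}$$
Since $Z-1=\log Z+\Psi(Z)$ and $|\chi|\le1$, it also gives
$$\sup_z\Big|\int\chi(t,z)\,(Z(t)-1)\,dt\Big|\lesssim\varepsilon/\alpha.\tag{D.3}$$

Write $\nu(\psi)=\int\psi(\bar a)\,\nu(da)$, and put $y_B=\rho^{-k}\sum_{j\in B}\nu(\psi_j)$. The average of $y_B$ over the blocks is $|\nu|\ge1/2$. Because $\varpi\ge G_\rho/2$, we have $Z(t)\ge c_1y_B$ for $\bar t\in B$.

Now $\Psi(z)\ge z/4$ for $z\ge4$. By (D.2), for small $c_0$, the blocks with $y_B>4/c_1$ contribute at most $1/8$ to the average. Those with $y_B<1/4$ contribute at most $1/4$. Therefore
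$$y_B\ge1/4\ \text{ for at least a fraction }c_2=c_1/32\text{ of the blocks}.\tag{D.4}$$

**Choice of signs.** Put $X_i=n\int\varphi_i\,(Z-1)\,dt$. We claim that the signs can be chosen so that every design of size at most $M$ satisfying $|\nu|\le2$ and (D.4) has
$$|X_i|\ge c_3\tau\ \text{ for at least }c_4n\text{ indices }i.\tag{D.5}$$

First fix a design of size at most $M$ that satisfies (D.4) with $1/8$ in place of $1/4$. Call cell $j$ *empty* if $\nu(\psi_j)=0$. At most $2^kM$ cells are nonempty. So the fraction of blocks with more than $m/2$ nonempty cells is at most $2^{k+1}M/n\le c_2/2$.

Consequently, for at least $c_2n/2$ indices $i$, the block $B=B(i)$ has $y_B\ge1/8$ and at least $m/2$ empty cells. Each such empty cell satisfies $\rho^{-k}|\nu(\widetilde\psi_j)|=y_B/m\ge1/(8m)$. Moreover,
$$X_i=x_i+\Big(\int\varphi^2\Big)\,\eta\sum_{j\in B(i)}\sigma_{ij}\,\rho^{-k}\nu(\widetilde\psi_j),$$
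where $x_i$ does not depend on the signs.

Draw the signs independently and uniformly. The $X_i$ are then independent. By Lemma E.2, each of the indices above has $|X_i|\ge2c_3\tau$ with probability at least $3/32$. By Hoeffding's inequality, at least $c_4n$ of them do so, except with probability $e^{-cn}$.

To treat all designs at once, round their locations and weights to a grid of mesh $n^{-C}$. The functions $\varpi$ and $\psi_j$ have supremum norms and Hölder constants polynomial in $n$, uniformly in the signs. Also $1/\tau$ is at most polynomial in $n$. For large $C$, rounding therefore changes each $y_B$ by at most $1/8$ and each $X_i$ by at most $c_3\tau$. There are at most $\exp(CM\log(en))\le e^{Cc_0n}$ rounded designs. For small $c_0$, a union bound proves the claim.

**The three bounds.** Fix such signs and a design of size at most $M$ with $\|Q^\nu-Q^*\|_\infty\le\varepsilon$. By (D.5),
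$$\int|Z-1|\,dt\ge\frac1n\sum_i|X_i|\gtrsim\tau.$$
Hence $\|\log Z\|_\infty\gtrsim\tau$, and Lemma D.1 gives (i).

Next, $\Psi(z)\ge\Psi(1+|z-1|)$, and $\Psi$ is convex and increasing on $[1,\infty)$. Jensen's inequality gives $\int\Psi(Z)\,dt\ge\Psi(1+c\tau)\gtrsim\tau^2$. With (D.2), this proves (ii).

Finally, $\|\mathsf HX\|_2=\sqrt n\,\|X\|_2$. So some $i'$ satisfies $|(\mathsf HX)_{i'}|\ge\|X\|_2\gtrsim\sqrt n\,\tau$. At a point $z$ with $\varphi_{i'}(z)=1$,
$$\Big|\int\chi(t,z)\,(Z-1)\,dt\Big|=\frac{H^\beta}n\,|(\mathsf HX)_{i'}|\gtrsim\tau\,n^{-1/2-\beta/d'}.$$
With (D.3), this proves (iii). ∎

### D.3 Completion of the Lower Bounds

By (D.1) and Appendix A.2, we may assume $\varepsilon\le c_0\alpha$. Then $N=\ell^{-k}$. Let $M$ be $M_V$ or $M_Q$. The upper bounds give $\log M\lesssim\Lambda$. Let $n$ be the least integer allowed in Lemma A.3. By (D.1), $n\lessapprox M+N\lessapprox M$.

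Take $d'=k$, so that $E=\sqrt N\,n^{-1/2-\beta/k}$. A design with accuracy $\varepsilon$ for $V^*$ also has accuracy $\varepsilon$ for $Q^*$. Thus (i) gives $M_V\gtrapprox(N/\varepsilon^2)^{k/(k+2\beta)}$, which completes the proof of Theorem 4.2. Likewise, (ii) gives $M_Q\gtrapprox(N/(\alpha\varepsilon))^{k/(k+2\beta)}$.

Now take $d'=d_s$. Then (iii) reads
$$\varepsilon\gtrsim\big(N\wedge n^{k/d_s}\big)^{1/2}\,n^{-\kappa}.$$
This first gives $n\gtrsim\varepsilon^{-1/\kappa}$. Substituting that bound into the minimum gives $n\gtrsim(\sqrt{N'}/\varepsilon)^{1/\kappa}$, the last term of the lower bound in Theorem 4.3.

It remains to check when the two sides of Theorem 4.3 agree. If $d_s\le d_a$, then $1/\kappa=k/(k+2\beta)$ and the second term dominates the third. If $\varepsilon\ge\alpha$, all terms are $O(N)$. If $\varepsilon\le\alpha^{\kappa d_s/b}$, then $N'=N$. ∎

## E Auxiliary Results

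**Lemma E.1** (Theorem 4 of Lovett and Meka, 2012). Let $v_1,\dots,v_m\in\mathbb R^n$, and let $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le n/16$. Then there is $y\in[-1,1]^n$ with $|\langle v_i,y\rangle|\le c_i\|v_i\|_2$ for all $i$, and with $|y_j|=1$ for at least $n/2$ coordinates.

The cited theorem gives $|y_j|\ge1-\delta$ for every small $\delta>0$. The form above follows by compactness.

**Lemma E.2.** For independent uniform signs $\sigma_j$ and real numbers $x_0,x_1,\dots,x_m$,
$$\mathbb P\Big(\Big|x_0+\sum_{j\ge1}\sigma_jx_j\Big|\ge\frac12\Big(\sum_{j\ge1}x_j^2\Big)^{1/2}\Big)\ge\frac3{32}.$$

*Proof.* The sum $S=\sum_{j\ge1}\sigma_jx_j$ satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(S^2\ge\mathbb ES^2/4)\ge3/16$. By symmetry, $x_0S\ge0$ on at least half of this event. ∎

**Lemma E.3.** Let $\mu$ be a finite positive measure on a compact cube. Let $\mathcal F$ be a $D$-dimensional space of continuous functions containing the constants. Then there is a random positive measure with at most $D$ atoms that has mean $\mu$ and agrees with $\mu$ on $\mathcal F$.

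*Proof.* The positive measures agreeing with $\mu$ on $\mathcal F$ form a convex set that is compact and metrizable in the weak topology. If such a measure charges $D+1$ disjoint sets, a linear dependence among their moment vectors allows it to be perturbed in two opposite directions. So extreme points have at most $D$ atoms. By Choquet's theorem, $\mu$ is the mean of a random extreme point. ∎

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).

Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.

Cheng, H., Jiao, Y., Kang, L., Yang, J. Z. and Zhong, C. (2026). Conditional flow models for offline maximum entropy reinforcement learning. arXiv:2610.32125.

Chow, C.-S. and Tsitsiklis, J. N. (1991). An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Trans. Automat. Control* 36.

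Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

Gaubert, S., McEneaney, W. and Qu, Z. (2011). Curse of dimensionality reduction in max-plus based approximation methods. *IEEE CDC*.

Greengard, L. and Strain, J. (1991). The fast Gauss transform. *SIAM J. Sci. Stat. Comput.* 12.

Haarnoja, T., Tang, H., Abbeel, P. and Levine, S. (2017). Reinforcement learning with deep energy-based policies. *ICML*.

Haber, S. (1969). Stochastic quadrature formulas. *Math. Comp.* 23.

Huang, Z. and Chen, G. (2026). Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055.

Hundrieser, S., Staudt, T. and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.* 60.

Langberg, M. and Schulman, L. J. (2010). Universal ε-approximators for integrals. *SODA*.

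Liberty, E., Andoni, A. and Kleiner, E. (2026). Nearly optimal attention coresets. arXiv:2605.05602.

Lovett, S. and Meka, R. (2012). Constructive discrepancy minimization by walking on the edges. *FOCS*. arXiv:1203.5747.

Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.* 177.

McCann, R. J., Pass, B. and Warren, M. (2012). Rectifiability of optimal transportation plans. *Canad. J. Math.* 64.

Meunier, M., Reisinger, C. and Zhang, Y. (2025). Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.

Miao, L. (2026). Optimal control of scalar diffusions with finite action sets. arXiv:2610.37344.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.

Saldi, N., Linder, T. and Yüksel, S. (2018). *Finite Approximations in Discrete-Time Stochastic Control*. Birkhäuser.

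Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

Stromme, A. J. (2023). Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.

Sun, M. M., Kwon, J., Riviere, B. and Murphey, T. (2026). Value-preserving action quantization. arXiv:2610.17252.
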